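# The large-sample cost of polynomial-time learning for cumulative distribution networks on loopy graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A cumulative distribution network (CDN) writes a joint cumulative distribution function (CDF) as a product of local CDFs. Junction tree algorithms compute its likelihood in time exponential in the treewidth. We ask how much statistical accuracy is lost if learning must run in polynomial time. We study CDNs over a finite alphabet, on a given graph with $d$ free parameters, whose local marginal CDFs are at least $\tau$. An estimator sees $N$ samples and returns a product of positive local functions on the same graph. Its error is measured in total variation.

For functions of bounded arity and $N$ above a fixed polynomial in $d/\tau$, error $O(\sqrt{d/N})$ is achievable, and this is optimal when $\tau$ is small enough. If every function has at most two arguments, we achieve this error in randomized polynomial time on every graph. With three arguments the answer changes. Assuming that learning parity with noise is hard, we construct graphs on which, for constant $\tau$, every polynomial-time estimator has error $\Omega(d/\sqrt N)$ at $N=d^C$, for every fixed integer $C\ge7$. A simple estimator matches this bound. In this regime, polynomial-time learning to accuracy $\epsilon$ therefore takes order $d/\epsilon^2$ samples at arity two and order $d^2/\epsilon^2$ samples on the worst graphs of arity three.

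## 1 Introduction

CDNs [9] model dependent and heavy-tailed variables without a normalizing constant. The computational difficulty moves to the likelihood, which is a mixed derivative of the joint CDF. Huang, Jojic and Meek [10] showed that loopy CDNs fit rainfall and epidemic data much better than trees do. Their JDiff algorithm computes the likelihood and its gradient exactly, at a cost exponential in the treewidth, and they asked for faster approximate methods. Message passing is also used to fit products of bivariate copulas [14]. For large treewidth, Webb [20] proposed a piecewise learning method and studied it by simulation.

Replacing the likelihood by low-order pieces is common in the statistics of extremes, and it is known to lose efficiency [5]. For Markov random fields, good sample bounds follow from a search over an exponentially large cover [4], which leaves the computational question open. We know of no published result that says whether a loopy CDN can be learned both quickly and as accurately as the data allow.

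We answer this question for a given graph, a finite alphabet, local marginal CDFs bounded below, and polynomially large samples. Estimators return a product of positive local functions on the given graph. The table gives the order of the worst-case error when the lower bound $\tau$ on the marginals is a small constant.

| | Unlimited time | Polynomial time |
|---|---|---|
| Arity two, every graph | $\sqrt{d/N}$ | $\sqrt{d/N}$ (Theorems 3.4, 3.5) |
| Fixed arity $k\ge3$, worst graphs | $\sqrt{d/N}$ (Theorems 3.4, 3.5) | $d/\sqrt N$ (Proposition 2.3, Theorem 4.2) |

The lower bound in the last cell assumes that learning parity with noise (LPN) is hard. The other bounds are unconditional.

The pairwise algorithm is a one-step correction in the tradition of Le Cam (see [19]). It uses Lewis's change of density [12], computed by the iteration of Cohen and Peng [6], in place of the Fisher information. It also needs approximate likelihoods on arbitrary graphs. We obtain these from the recent approximation scheme for perfect matchings [16, 13], using gadgets in the style of Fisher [8] and McQuillan [15].

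Gaps between statistical and computational sample complexity are known for specially designed concept classes [7] and for sparse principal components [2]. Our gap is tight up to a constant factor and does not close as the polynomial sample size grows. The construction borrows two ideas from cryptography: computing with inputs that each affect few outputs [1], and hiding information by pooling anonymous messages [11]. We show that taking maxima of independent triples is enough to carry out both.

## 2 Cumulative distribution networks

Let $V=\{1,\dots,n\}$ and $[q]=\{1,\dots,q\}$ with $q\ge2$. We order $[q]^n$ coordinatewise, write $\mathbf 1$ and $\mathbf q$ for its least and greatest points, and write $\vee$ for the coordinatewise maximum.

**Definition 2.1.** *A graph $\mathcal G$ consists of the variable nodes $V$ and function nodes $s\in S$, whose scopes $\mathcal N(s)\subseteq V$ are distinct, nonempty and cover $V$. A CDN on $\mathcal G$ is a function $F(\mathbf x)=\prod_s\phi_s(\mathbf x_s)$, where $\phi_s$ is a CDF on $[q]^{\mathcal N(s)}$. The arity is $k=\max_s|\mathcal N(s)|$. The CDN is pairwise if $k\le2$.* $\square$

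If the vectors $Y_s\sim\phi_s$ are independent, then the vector with coordinates $X_i=\max_{s:\,i\in\mathcal N(s)}Y_{s,i}$ has CDF $F$. A CDN is therefore easy to sample.

The arity $k$ is fixed throughout, and constants may depend on it. Real quantities are computed to polynomially many bits. An FPRAS is a randomized algorithm that achieves relative error $\epsilon$ with failure probability $\delta$, in time polynomial in the input length, $1/\epsilon$ and $\log(1/\delta)$.

### 2.1 Learning in CDNs as estimation in a normed algebra

Let $u_{\mathbf y}(\mathbf x)=1\{\mathbf y\le\mathbf x\}$ be the CDF of the point mass at $\mathbf y$. Every function $H:[q]^n\to\mathbb R$ has a unique expansion $H=\sum_{\mathbf y}\partial H(\mathbf y)u_{\mathbf y}$, where $\partial$ is the mixed backward difference. Define
$$\|H\|=\sum_{\mathbf y}|\partial H(\mathbf y)|.$$
For a CDF $F$, the function $\partial F$ is the likelihood. For two CDFs, $\|F-F'\|$ is twice the total variation distance. Clearly $|H(\mathbf x)|\le\|H\|$. Since $u_{\mathbf y}u_{\mathbf y'}=u_{\mathbf y\vee\mathbf y'}$, we also have $\|HH'\|\le\|H\|\|H'\|$, and hence
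$$\|e^H-1\|\le2\|H\|,\qquad\|e^H-1-H\|\le\|H\|^2\qquad\text{if }\|H\|\le1.\tag{1}$$

Let $\mathcal L$ be the linear span of the functions that depend on a single scope. Let $\mathcal Y$ be the set of points $\mathbf y$ for which $\{i:y_i>1\}$ lies in a scope. Let $\mathcal B$ be the set of points $\mathbf b$ for which $\{i:b_i<q\}$ lies in a scope. The functions $u_{\mathbf y}$, $\mathbf y\in\mathcal Y$, form a basis of $\mathcal L$. The *dimension* of $\mathcal G$ is
$$d=|\mathcal Y|-1=|\mathcal B|-1.$$
Each of $n$, $|S|$ and $q-1$ is at most $d$. A pairwise graph with edge set $E$ has $d=n(q-1)+|E|(q-1)^2$.

The values $F(\mathbf b)$, $\mathbf b\in\mathcal B$, are the marginal CDFs on the scopes. Let $\mathcal C(\mathcal G,\tau)$ be the set of CDNs on $\mathcal G$ with $F\ge\tau>0$ on $\mathcal B$. For example, the logistic CDNs of [10] have bivariate marginals at least the product of their univariate ones. After binning they lie in $\mathcal C(\mathcal G,p^2)$, provided each variable's lowest bin has probability at least $p$.

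If $F\in\mathcal C(\mathcal G,\tau)$, then every $\phi_s$ is positive, so $\log F\in\mathcal L$. Thus $F=F_\lambda$ for a unique $\lambda\in\mathbb R^d$, where
$$F_\lambda=\exp\Big(\sum_{\mathbf y\in\mathcal Y\setminus\{\mathbf 1\}}\lambda_{\mathbf y}(u_{\mathbf y}-1)\Big).\tag{2}$$
Up to a linear change of coordinates, this is the log-mean linear parameterization of [17].

An *estimator* receives $\mathcal G$, $\tau$ and $N$ independent samples from $F$, and returns $\hat\lambda\in\mathbb R^d$. Equivalently, it returns a product of positive functions on the scopes, normalized at $\mathbf q$. These functions need not be CDFs. The *loss* is
$$\ell=\min\{1,\|F_{\hat\lambda}-F\|\},$$
and the *risk* is the supremum of $\mathbb E\,\ell$ over $F\in\mathcal C(\mathcal G,\tau)$.

When $q=2$ we call the levels $0$ and $1$ and identify points with subsets $A\subseteq V$, so that $u_A(\mathbf x)=\prod_{i\in A}x_i$.

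### 2.2 Learning from marginals

Write $\mathbf a\sqsubseteq\mathbf b$ if $\mathbf a$ is obtained from $\mathbf b$ by raising some coordinates to $q$.

**Lemma 2.2.** *Any values on $\mathcal B$ extend to a unique $H\in\mathcal L$, and*
$$\|H\|\le2^k\sum_{\mathbf b\in\mathcal B}\sum_{\mathbf a\sqsubseteq\mathbf b}|H(\mathbf a)|\le4^k(d+1)\max_{\mathcal B}|H|.\tag{3}$$

*Proof.* The $d+1$ functions $\chi_{\mathbf b}(\mathbf x)=1\{\mathbf b\sqsubseteq\mathbf x\}$, $\mathbf b\in\mathcal B$, span $\mathcal L$ and have norm at most $2^k$. If $H=\sum h_{\mathbf b}\chi_{\mathbf b}$, then $H(\mathbf b)=\sum_{\mathbf a\sqsubseteq\mathbf b}h_{\mathbf a}$. Möbius inversion solves this system uniquely, giving $h_{\mathbf b}=\sum_{\mathbf a\sqsubseteq\mathbf b}\pm H(\mathbf a)$. $\square$

For $\mathbf b\in\mathcal B$, let $g(\mathbf b)$ be the larger of $\tau$ and the empirical CDF at $\mathbf b$. The *plug-in estimate* is the function $G$ with $\log G\in\mathcal L$ and $G=g$ on $\mathcal B$.

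**Proposition 2.3.** *The plug-in estimate is computable in polynomial time and has risk at most $4^kd/(\tau\sqrt N)$.*

*Proof.* Let $H=\log G-\log F$. Then $H(\mathbf q)=0$, and $\mathbb E|H(\mathbf b)|\le1/(2\tau\sqrt N)$ for $\mathbf b\in\mathcal B$. By (1), $\ell\le2\|H\|$. Apply the first inequality in (3). $\square$

The factor $d$ occurs even on pairwise graphs. Take $B$ independent fair bits $X_f$, each with an identical twin. Join each bit to its twin and to the other $B-1$ bits, so that $d=\Theta(B^2)$. Write $H=\log G-\log F=\sum_Ah_Au_A$. The signed measure $\partial(FH)$ gives mass $h_{\{f,f'\}}/4$ to the event that exactly $f$ and $f'$ differ from their twins. By the delta method, each $\sqrt N\,h_{\{f,f'\}}$ is asymptotically standard normal. The expected loss is therefore of order $d/\sqrt N$ as $N\to\infty$.

## 3 Optimal learning in pairwise loopy graphs

The algorithm has three parts: an approximation of the likelihood, a rough estimate that is a true CDN, and a correction of that estimate. In this section "poly" denotes a quantity at most $(2d/\tau)^{O(1)}$.

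### 3.1 Approximate differentiation

We use the following result of [16], reproved as Theorem 1.1 of [13]: *there is an FPRAS for the number of perfect matchings of a finite simple graph.*

Nonnegative rational edge weights can be allowed by a standard gadget. First clear denominators. Replace an edge of integer weight $w\ge1$ by an acyclic digraph with $O(1+\log w)$ nodes and exactly $w$ paths between the endpoints. Split each internal node into an entry and an exit joined by an edge, and forget directions. Among the gadget's matchings that cover all internal vertices, $w$ cover both endpoints, one covers neither, and none covers just one.

**Lemma 3.1.** *There is an FPRAS for the likelihood $\partial F(\mathbf x)$ of a pairwise CDN with rational tables on an arbitrary graph.*

*Proof.* If $F(\mathbf x)=0$, return zero. Otherwise condition on $X\le\mathbf x$. The $Y_s$ remain independent. Mark each pair $(s,i)$ with $Y_{s,i}=x_i$ independently with probability $1/2$. Given the $Y_s$, variable $i$ has an odd number of marks with probability $1/2$ if $X_i=x_i$, and with probability $0$ otherwise. Hence
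$$\partial F(\mathbf x)=2^nF(\mathbf x)\Pr(\text{every variable has an odd number of marks}).\tag{4}$$

Give each function node three bits: its two mark indicators and their sum modulo two. For a unary node, one indicator is always zero. The triple has even parity and equals $000$ with probability at least $1/4$.

Represent the triple by a triangle, reading a bit as $1$ when its corner is matched inside the triangle. The edge between the first two corners gets weight $\Pr(110)/\Pr(000)$, and the other edges are weighted likewise. A triangle with unit weights checks that three bits have even parity.

To identify two bits, join their corners by a unit edge. To fix a bit to $1$, give its corner no outside edge, and to fix it to $0$, delete the corner. A chain of unit triangles carrying a running sum then checks the parity of any set of bits. Require odd parity at each variable. Require the third bits to have total parity $n\bmod2$, which the other checks already imply.

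The total weight of the perfect matchings is the probability in (4), divided by the product of the numbers $\Pr(000)$. $\square$

The same triangles handle the continuous CDNs of [10] at any point with $F(\mathbf x)>0$, given the local derivatives as rational inputs. Use the weights $\partial_{x_i}\phi_s/\phi_s$, $\partial_{x_j}\phi_s/\phi_s$ and $\partial_{x_i,x_j}\phi_s/\phi_s$. By the product rule, each variable differentiates exactly one function. To enforce this, replace the parity check at $i$ by a single vertex joined to each of its corners by a path of length two.

### 3.2 A first estimate by linear programming

Lemma 3.1 requires local functions that are CDFs, which the plug-in estimate does not provide. Each univariate marginal has to be shared among the incident edges. On a logarithmic scale this is a convex problem.

**Lemma 3.2.** *Let $\mathcal G$ be pairwise, let $F\in\mathcal C(\mathcal G,\tau)$, and suppose $|g-F|\le\delta$ on $\mathcal B$. From $g$ and $\delta$ one can compute a CDN $\Psi$ on $\mathcal G$ with $\|\Psi-F\|\le\mathrm{poly}\cdot\delta$, in time polynomial in $d$, $1/\tau$ and $1/\delta$.*

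*Proof.* Put $\omega=3\delta/\tau^3$. We may assume $dq^2\omega\le1/100$, since otherwise any CDN will do. Write $g_i,g_{ij}$ for the estimated marginals, and set
$$R_{ij}(x,y)=\frac{g_{ij}(x,y)}{g_i(x)g_j(y)}\le\tau^{-2},\qquad\Lambda_i(x)=\log\frac{g_i(x)}{g_i(x-1)}.$$
These are within $\omega$ of the corresponding quantities $R^*_{ij},\Lambda^*_i$ for $F$. Moreover $G=\prod_ig_i\prod_{ij\in E}R_{ij}$.

*The constraints.* Take an unknown $\alpha_{ij}(x)\in[0,\log(1/\tau)]$ for each directed edge and each level, and require
$$\sum_j\alpha_{ij}(x)\le\Lambda_i(x)+\omega\qquad(x\ge2).\tag{5}$$
For each edge $ij$ and cell $(x,y)$, let
$$A=R_{ij}(x,y)+2\omega,\qquad B=(R_{ij}(x-1,y)-\omega)_+,$$
$$C=(R_{ij}(x,y-1)-\omega)_+,\qquad D=R_{ij}(x-1,y-1)+\omega,$$
except that $B=D=0$ if $x=1$ and $C=D=0$ if $y=1$. With $\alpha=\alpha_{ij}(x)$ and $\beta=\alpha_{ji}(y)$, require
$$Be^{-\alpha}\le A,\qquad Ce^{-\beta}\le A,\qquad A-Be^{-\alpha}-Ce^{-\beta}+De^{-\alpha-\beta}\ge0.\tag{6}$$

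The last inequality is equivalent to $(Ae^\alpha-B)(Ae^\beta-C)\ge BC-AD$. If $BC\le AD$, it follows from the first two. Otherwise it is a lower bound on the concave function $\log(Ae^\alpha-B)+\log(Ae^\beta-C)$. So (6) defines a convex subset of the plane. Replace this set by the convex hull of its points in $[0,\log(1/\tau)]^2$ on the grid of spacing $\omega\tau^2/10$. Together with (5), this gives a linear program of polynomial size.

*Feasibility.* Let $a^*_{ij}$ be the marginal of $\phi_{ij}$ in variable $i$, so that $\phi_{ij}=a^*_{ij}a^*_{ji}R^*_{ij}$. Put $\alpha^*_{ij}(x)=\log(a^*_{ij}(x)/a^*_{ij}(x-1))$ for $x\ge2$, and $\alpha^*_{ij}(1)=0$. Then $\sum_j\alpha^*_{ij}(x)\le\Lambda_i^*(x)$, which gives (5).

Since $\phi_{ij}$ is monotone and has nonnegative masses, each inequality in (6) holds at $\alpha^*$ with slack at least $\omega$. Rounding $\alpha^*$ down to the grid preserves (5). It changes each expression in (6) by at most $(B+C+2D)\omega\tau^2/10<\omega$. The program is therefore feasible.

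*The output.* Given any solution, define
$$a_{ij}(x)=\exp\Big(-\sum_{x'>x}\alpha_{ij}(x')\Big),\qquad H_{ij}=a_{ij}a_{ji}R_{ij},\qquad H_i=g_i\Big/\prod_ja_{ij}.$$
Each $H_{ij}$ and $H_i$ has total mass one, and their product is $G$. By (6), $\partial H_{ij}\ge-5\omega$. By (5), $H_i(x-1)\le e^\omega H_i(x)$, so $\partial H_i\ge-2\omega$.

Deleting the negative masses and renormalizing turns each of these functions into a CDF and moves it by at most $10q^2\omega$ in norm. Let $\Psi$ be the product of these CDFs, absorbing unary functions into edges where necessary. Then $\|\Psi-G\|\le(1+10q^2\omega)^d-1$. Finally, $\|G-F\|\le\mathrm{poly}\cdot\delta$ by (1) and (3). $\square$

### 3.3 Correction using approximate likelihoods

Near $\Psi$, the family (2) is close to the linear span of the CDFs $\Psi u_{\mathbf y}$. The next lemma estimates within such a span. It assumes no bound on likelihood ratios.

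**Lemma 3.3.** *Let $p_1,\dots,p_m$ be known distributions on a finite set. Let $P=\sum_jc_jp_j+r$ be an unknown distribution, with $|c|_2\le2$. From $N$ samples of $P$ one can compute $\hat c$ such that $Z=|\sum_j(\hat c_j-c_j)p_j|_1$ satisfies*
$$(\mathbb EZ^2)^{1/2}\le\sqrt m\,\big(N^{-1/2}+3/N+|r|_1\big).\tag{7}$$
*The computation takes polynomial time if each $p_j$ has a polynomial-time sampler and an FPRAS.*

*Proof.* Let $\bar p$ be the average of the $p_j$, and let $v(x)=(p_j(x)/\bar p(x))_j$. Then $\sqrt m\le|v|_2\le m$. Put $\nu=N^{-2}$. For a matrix $\Sigma$ with $\nu I\preceq\Sigma\preceq(m+1)^2I$, define
$$w=\sqrt{v^\top\Sigma^{-1}v},\qquad\Phi(\Sigma)=\nu I+\mathbb E_{\bar p}\big[vv^\top/w\big].$$
Since $w\ge|v|_2/(m+1)$, the map $\Phi$ preserves this set of matrices. If $\Sigma\preceq t\Sigma'$ with $t\ge1$, then $\Phi(\Sigma)\preceq\sqrt t\,\Phi(\Sigma')$. So $\Phi$ contracts the metric $\min\{\log t:\Sigma/t\preceq\Sigma'\preceq t\Sigma\}$ by a factor $1/2$. From now on let $\Sigma$ be its fixed point, and write $|h|_\Sigma^2=h^\top\Sigma h$.

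We have $\mathbb E_{\bar p}w=\operatorname{tr}(\Sigma^{-1}(\Sigma-\nu I))\le m$. By Cauchy–Schwarz, every $h\in\mathbb R^m$ satisfies
$$\Big|\sum_jh_jp_j\Big|_1=\mathbb E_{\bar p}|h^\top v|\le(\mathbb E_{\bar p}w)^{1/2}\big(\mathbb E_{\bar p}[(h^\top v)^2/w]\big)^{1/2}\le\sqrt m\,|h|_\Sigma.\tag{8}$$

Let $\sigma(x)=\Sigma^{-1}v(x)/w(x)$, with $\sigma(x)=0$ where $\bar p(x)=0$. Let $\hat c$ be the sample mean of $\sigma$. Since $|\sigma|_\Sigma\le1$ everywhere, $\mathbb E|\hat c-\mathbb E\hat c|^2_\Sigma\le1/N$. The mean is
$$\mathbb E\hat c=\Sigma^{-1}(\Sigma-\nu I)c+\sum_xr(x)\sigma(x),$$
so $|\mathbb E\hat c-c|_\Sigma\le\sqrt\nu\,|c|_2+|r|_1$. With (8), this proves (7) with $2/N$ in place of $3/N$.

It remains to compute $\hat c$. Consider $vv^\top/w$ and $\Sigma^{-1}v/w$ as functions of $(\Sigma,v)$, where $\Sigma$ lies in the set above and $v\ge0$ has sum $m$. Their sizes and Lipschitz constants are polynomial in $m$ and $N$. The FPRAS gives $v(x)$ to any inverse polynomial accuracy. Averaging over samples from $\bar p$ therefore evaluates $\Phi$ to any such accuracy, with exponentially small failure probability.

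By contraction, the errors of successive evaluations add up to a geometric series. So $O(\log(mN))$ iterations from $I$ give $\Sigma$, and then $\hat c$, to any inverse polynomial accuracy. The output is polynomially bounded even on failure. The remaining $1/N$ in (7) covers these errors. $\square$

---

**Algorithm 1:** Learning a pairwise CDN on an arbitrary graph.

**Input:** A pairwise graph $\mathcal G$, a bound $\tau$, and $N$ samples.

1. Compute $g$ from the first $\lfloor N/2\rfloor$ samples.
2. Compute $\Psi=F_{\lambda^0}$ by Lemma 3.2, with $\delta=2\sqrt{\log(2dN)/N}$. If the program is infeasible or $\Psi$ has a zero, return $0$.
3. For each $\mathbf y\in\mathcal Y$, let $p_{\mathbf y}=\partial(\Psi u_{\mathbf y})$, the law of $X\vee\mathbf y$ for $X\sim\Psi$.
4. Compute $\hat c$ from the remaining samples by Lemma 3.3, evaluating the $p_{\mathbf y}$ by Lemma 3.1.

**Output:** $\hat\lambda_{\mathbf y}=\lambda^0_{\mathbf y}+\hat c_{\mathbf y}$ for $\mathbf y\in\mathcal Y\setminus\{\mathbf 1\}$.

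---

### 3.4 Risk and running time analysis

**Theorem 3.4.** *For each $k$ there is a constant $C$ such that, on every graph of arity at most $k$ and for all $N\ge(2d/\tau)^C$, some estimator has risk at most $5\sqrt{d/N}$. On every pairwise graph, Algorithm 1 achieves this in time polynomial in $d$, $1/\tau$ and $N$.*

*Proof.* In the pairwise case each $\Psi u_{\mathbf y}$ is a pairwise CDN, so Lemmas 3.1–3.3 give the running time. For larger $k$, replace Step 2 by a choice of any CDN on $\mathcal G$ that is within $\delta$ of $g$ on $\mathcal B$, and compute likelihoods by enumeration.

By Hoeffding's inequality, $|g-F|\le\delta$ on $\mathcal B$ except with probability $1/N$. Fix a first half of the sample for which this holds. Then $|\Psi-F|\le\mathrm{poly}\cdot\delta$ on $\mathcal B$. For large $C$ it follows that $\Psi\ge\tau/2$ on $\mathcal B$. By (3), $H=\log F-\log\Psi$ then has norm at most $\mathrm{poly}\cdot\delta\le1$.

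Write $1+H=\sum_{\mathcal Y}c_{\mathbf y}u_{\mathbf y}$, so that $|c|_1\le2$. By (1), $\partial F=\sum c_{\mathbf y}p_{\mathbf y}+r$ with $|r|_1\le\|H\|^2$. Lemma 3.3 applies with $m=d+1$.

Let $K=\sum(\hat c_{\mathbf y}-c_{\mathbf y})u_{\mathbf y}$, so that $Z=\|\Psi K\|$, and let $\hat H=\log F_{\hat\lambda}-\log\Psi$. Then $\hat H-H=K-K(\mathbf q)$ and $|K(\mathbf q)|\le Z$. Hence $\|\Psi(\hat H-H)\|\le2Z$. Since $\Psi\ge\tau/2$ on $\mathcal B$, inequality (3) gives $\|\hat H-H\|\le\mathrm{poly}\cdot Z$. By (1),
$$\ell\le2Z+\|H\|^2+\|\hat H\|^2,$$
and this also holds trivially when $\|\hat H\|>1$. Taking expectations and using (7), the risk is at most
$$2\sqrt{2(d+1)/N}+\mathrm{poly}\cdot\frac{\log N}{N}.$$
For large $C$ this is at most $5\sqrt{d/N}$. $\square$

The rate cannot be improved on any graph of large dimension, once $\tau$ is small enough to admit the distributions near the uniform one.

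**Theorem 3.5.** *For each $k$ there are constants $c,C>0$ such that, on every graph of arity at most $k$ with $d\ge C$, every estimator has risk at least $c\sqrt{d/N}$ whenever $\tau\le q^{-k}/2$ and $N\ge d^C$.*

*Proof.* Let $U$ be the CDF of the uniform distribution $\mu$. Let $\omega_1,\dots,\omega_d$ be an $L^2(\mu)$-orthonormal basis of the mean-zero functions in $\mathcal L$. This space is invariant under permuting the levels of each variable, so $\sum_j\omega_j(\mathbf x)^2=d$ for every $\mathbf x$.

The map $H\mapsto\partial(UH)/\mu$ sends $\mathcal L$ into itself and is injective, so it is a bijection. Let $a=c_0/\sqrt N$ for a small constant $c_0$. For $\varepsilon\in\{\pm1\}^d$, let $H_\varepsilon$ be the preimage of $a\sum_j\varepsilon_j\omega_j$. Then $H_\varepsilon(\mathbf q)=0$, and $\|H_\varepsilon\|\le d^{O(1)}a$ by (3).

We check that $F^\varepsilon=Ue^{H_\varepsilon}$ is in the class. Factor $U$ into the functions $\phi_s=\prod_{i\in\mathcal N(s)}(x_i/q)^{1/\deg i}$, whose masses are all at least $(qd)^{-k}$. Expand $H_\varepsilon$ in the functions $u_{\mathbf y}-1$, and assign each term to a scope that contains its variables. Multiply each $\phi_s$ by the exponential of its terms. For large $C$ the masses stay positive and the marginals stay above $\tau$. So $F^\varepsilon\in\mathcal C(\mathcal G,\tau)$.

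Multiplying a function $K$ by $u_{\mathbf y}$, $\mathbf y\in\mathcal Y$, increases $\max|\partial K|$ by a factor of at most $q^k$. Expanding the exponential therefore gives, uniformly in $\mathbf x$,
$$\partial F^\varepsilon/\mu=1+a\sum_j\varepsilon_j\omega_j+O(d^{O(1)}a^2).\tag{9}$$
For uniform $\varepsilon$, the mutual information between $\varepsilon$ and the sample is thus at most $N\max_\varepsilon\chi^2(\partial F^\varepsilon\,\|\,\mu)\le2c_0^2d$.

For any function $h$, the map $f_h(\varepsilon)=\mathbb E_\mu|\sum_j\varepsilon_j\omega_j-h|$ is convex and $1$-Lipschitz. By symmetry and Khintchine's inequality, its mean is at least $\sqrt{d/2}$. A convex $1$-Lipschitz function of independent signs has sub-Gaussian tails with absolute constants [18]. Hence $\Pr(f_h\le\sqrt d/4)\le e^{-c_1d}$ for all $h$ and all large $d$, with $c_1>0$ absolute.

Take $h=(\partial F_{\hat\lambda}/\mu-1)/a$. By Fano's inequality, $f_h(\varepsilon)\le\sqrt d/4$ has probability at most $(2c_0^2d+\log2)/(c_1d)\le1/2$. On the complementary event, (9) gives $\ell\ge a\sqrt d/5$. $\square$

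## 4 Learning with functions of three variables

We use decisional LPN [3] in its syndrome form, with constant noise and linearly many equations. A quantity is negligible if it is $\kappa^{-\omega(1)}$.

**Assumption 4.1.** *Let $M$ be uniform in $\{0,1\}^{\kappa\times2\kappa}$, and let $\xi$ have independent Bernoulli$(1/100)$ entries. Every randomized polynomial-time algorithm has negligible advantage in distinguishing $(M,M\xi\bmod2)$ from $M$ paired with a uniform vector.*

**Theorem 4.2.** *There are a constant $c>0$ and graphs $\mathcal G_\kappa$ of arity three on binary variables, constructible in time $\kappa^{O(1)}$ and of dimension $d\ge\kappa$, with the following property. Suppose Assumption 4.1 holds. Fix an integer $C\ge7$ and a randomized polynomial-time estimator. For all large $\kappa$, its risk over $\mathcal C(\mathcal G_\kappa,1/30)$ with $N=d^C$ samples is at least $c\,d/\sqrt N$.*

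The construction modifies the twins of Section 2.2. There, a small interaction was visible because it made bits disagree with their twins. Here we encrypt the twins. Disagreements still count in total variation, but an efficient estimator cannot find them.

### 4.1 The construction

Let each set $A$ *fire* an independent Poisson$(\lambda_A)$ number of times, and let $X_i=1$ when some set containing $i$ fires. Then $X$ has CDF $F_\lambda$. This is a CDN whenever the sets with positive rate lie in scopes. All our examples have this form.

**Counters and relations.** Fix $M$, with columns $M_j$, and let $e_1,\dots,e_\kappa$ be the unit vectors of $\mathbb Z^\kappa$. Join $0$ to each of the vectors $4e_i$, $M_j$ and $2M_j$ by a path that adds one unit vector at a time. Let $\Gamma$ be the set of points on these paths.

For each $\gamma\in\Gamma$ create two *counters*, $[\gamma]$ and $[\gamma]^-$. Add unused counters so that their number $w=O(\kappa^2)$ does not depend on $M$, and list $[e_1]$ first. Define a homomorphism $\pi:\mathbb Z^w\to\mathbb Z_4^\kappa$ by $\pi[\gamma]=\gamma$ and $\pi[\gamma]^-=-\gamma$, with $\pi=0$ on unused counters. The *relations* are the vectors
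$$[0],\qquad[4e_i],\qquad[\gamma]+[\gamma]^-,\qquad[\gamma-e_i]+[e_i]+[\gamma]^-.$$
In the last family we take one predecessor $\gamma-e_i\in\Gamma$ for each $\gamma\ne0$. Every relation lies in $\ker\pi$ and is a sum of at most three counters.

For $y\in\{0,1,2,3\}^\kappa$ put $\operatorname{rep}(y)=\sum_iy_i[e_i]$. The vector $[\gamma]-[\gamma-e_i]-[e_i]$ is a difference of two relations. So $[\gamma]-\sum_i\gamma_i[e_i]$ is a signed sum of $O(\kappa)$ relations, and $4[e_i]$ is a signed sum of $O(1)$ relations. Any sum $v$ of at most $\kappa$ counters of the form $[\gamma]$ can therefore be written, in polynomial time, as
$$v=\operatorname{rep}(\pi v)+\sum_ra_r\,r,\qquad a_r\in\mathbb Z,\quad|a_r|\le K=O(\kappa^2),\tag{10}$$
where $r$ ranges over the relations.

**Boxes.** A *box* has a pool of $L$ binary variables for each counter. A *token* sent to a counter lands on a uniformly random variable of its pool and sets that variable to $1$. Two kinds of independent Poisson events send tokens.

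- Each relation occurs at rate $R$ and sends one token for each of its summands.
- For each $j$, *noise* tokens are sent to $[M_j]$ and to $[2M_j]$, each at rate $\nu$. Here $\nu<0.011$ is chosen so that a Poisson$(\nu)$ variable is odd with probability $1/100$.

Let $\xi,\xi'\in\mathbb Z^{2\kappa}$ count the two kinds of noise tokens. If $z$ further tokens are sent to $[e_1]$, the image under $\pi$ of the vector of token counts is
$$y=ze_1+M\xi+2M\xi'\pmod4.\tag{11}$$

**Flags and keys.** There are $B$ further variables, called *flags*. Each flag has $t$ *keys*, and each key has two boxes of its own. A key fires at rate $1/t$. Each firing sets the flag to $1$ and sends one token to $[e_1]$ in each of the key's boxes. A flag and its $2t$ boxes form a *block*.

Let $F^0$ be the CDF of the model so far. Its blocks are independent. By Poisson splitting, it has the form described above, with sets of size at most three.

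Finally, each of the $D=\binom B3$ triples $A$ of flags fires at a rate
$$\lambda_A\in\{0,a\},\qquad a=\frac1{20\sqrt N}.$$
Call the resulting CDF $F$.

**Sizes.** We fix $R=\kappa^{O(1)}$ in Section 4.3, independently of $B$, $t$ and $L$. For $z\le3$, the number of tokens in a box then has second moment at most $\kappa^{c_2}$, for an integer constant $c_2$. Take
$$B=\kappa^{6j_0},\qquad t=4B^{1/3},\qquad L=2\kappa^{c_2}B^{1/2}.$$
The scopes of $\mathcal G_\kappa$ are:

- all triples of flags;
- all triples of variables within a box;
- for each key, all triples formed by its flag and one variable from the first pool of each of its boxes.

This graph does not depend on $M$. Its dimension is $D+O(B^2)+O(Btw^3L^3)$. The last term is $B^{17/6}\kappa^{O(1)}$, with an exponent independent of $j_0$. Fix the integer $j_0$ so large that $d=\Theta(D)$.

For large $\kappa$, the sets containing any one variable have total rate at most $1.1$. Hence $F\ge e^{-3.3}>1/30$ on $\mathcal B$, and $F\in\mathcal C(\mathcal G_\kappa,1/30)$.

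### 4.2 Accurate estimates recover the rates

Call $M$ *good* if no nonzero $\zeta\in\{0,1\}^{2\kappa}$ of weight at most $\kappa/5$ has $M\zeta\bmod2\in\{0,e_1\}$. There are at most $2^{0.94\kappa}$ such vectors $\zeta$, so $M$ is good with probability $1-e^{-\Omega(\kappa)}$. Define
$$T=\sum_{A\text{ a triple of flags}}\min\{a,|\hat\lambda_A-\lambda_A|\}.$$

**Lemma 4.3.** *For good $M$, large $\kappa$ and $N\ge d^7$, every $\hat\lambda$ satisfies $T=O(\ell)$, with an absolute constant.*

*Proof.* We first decode the boxes, with no limit on running time. Count the ones in each pool of a box and apply $\pi$. Say that the box *reads zero* if the result equals $M\zeta\bmod4$ for an integer vector $\zeta$ with at most $\kappa/10$ nonzero entries.

Call the box *clean* if no two tokens land on the same variable and there are at most $\kappa/10$ noise tokens. Given any $z\le3$, it is unclean with probability at most $\kappa^{c_2}/L+e^{-\Omega(\kappa)}\le B^{-1/2}$.

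A clean box reads zero exactly when $4\mid z$. One direction is (11). For the other, suppose $ze_1\equiv M\zeta\pmod4$, where $\zeta$ has at most $\kappa/5$ nonzero entries. Goodness forces $\zeta$ to be even, and hence $z$ is even. Halving and repeating the argument shows that $z/2$ is even.

A block raises an *alarm* if its flag is $1$ and all its boxes read zero. Under $F^0$ this requires a key that fires, and that either fires at least four times or has two unclean boxes. A key's boxes are independent given its number of firings. The alarm probability is therefore
$$\rho\le t\big(t^{-4}+t^{-1}B^{-1}\big)\le2/B.$$
If the flag is forced to $1$, the alarm probability becomes $\beta\ge e^{-1}(1-2tB^{-1/2})$. For large $\kappa$, the number $\beta'=(\beta-\rho)/(1-\rho)$ is at least $1/3$.

Next let $H=\sum_Ah_Au_A$ be any element of $\mathcal L$. Map the signed measure $\partial(F^0H)$ to the vector of alarms in $\{0,1\}^B$. This does not increase its norm. Let $W=\prod_f(1-\rho+\rho x_f)$ be the CDF of the alarms under $F^0$.

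The image of $\partial(F^0u_A)$ is a product measure. Its CDF is $W$ times one affine function of $x_f$ for each block $f$ that meets $A$. For a triple of flags, these functions are $1-\beta'+\beta'x_f$. Every other $A$ meets at most two blocks.

The image of $\partial(F^0H)$ thus has CDF $WQ$, where $Q$ is a multilinear polynomial whose cubic coefficients are $\beta'^3h_A$. The norm of $Q$ is the sum of the absolute values of its coefficients. Since $\|1/W\|=((1+\rho)/(1-\rho))^B\le e^5$, we obtain
$$\sum_{A\text{ a triple of flags}}|h_A|\le27\|Q\|\le27e^5\|WQ\|\le27e^5\|F^0H\|.\tag{12}$$

Finally we pass from this linear bound to the loss. If $\ell>d/\sqrt N$, then $T\le Da\le\ell$. Otherwise take $H=\log F_{\hat\lambda}-\log F$. On $\mathcal B$ we have $|H|=O(\ell)$, so $\|H\|=O(d\ell)$ by (3). Since $d^2\ell\le d^{-1/2}$, inequality (1) gives $\|FH\|\le\ell+\|H\|^2\le2\ell$. Also $\|F^0/F\|\le e^{2Da}\le2$. Hence $\|F^0H\|\le4\ell$, and (12) completes the proof. $\square$

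### 4.3 Efficient estimates do not recover the rates

**Lemma 4.4.** *Let $M$ be uniform, and let the rates $\lambda_A$ of the flag triples be independent and uniform on $\{0,a\}$. Under Assumption 4.1, every polynomial-time estimator given $N=d^C$ samples has $\mathbb ET\ge(1/4-o(1))Da$.*

*Proof.* We show that many boxes reveal only the vector $y$ in (11). We then replace these vectors by uniform ones and bound the information that remains.

*Sealing the boxes.* Let $v$ count the key tokens and noise tokens of a box. Except with probability $e^{-\Omega(\kappa)}$, there are at most $\kappa$ of them. The sample contains polynomially many boxes, so these exceptions have negligible total probability. By (10), the vector of all token counts in the box is
$$\operatorname{rep}(y)+\sum_r(n_r+a_r)\,r,$$
where the $n_r$ are independent Poisson$(R)$ variables, independent of $v$.

Let $\mu(m)=\min_{|b|\le K}\Pr(n_r+b=m)$. Shifting a Poisson$(R)$ law by one moves it in total variation by its largest mass, which is at most $R^{-1/2}$. So $\mu$ has total mass $\theta\ge1-2KR^{-1/2}$.

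We may therefore generate $n_r+a_r$ by first tossing an independent coin with heads probability $\theta$. On heads we draw from $\mu/\theta$, which does not depend on $a_r$. On tails we draw from the normalized remainder of the law of $n_r+a_r$.

Call a key *sealed* if all the coins of its two boxes are heads. There are $O(\kappa^2)$ such coins, so we can fix $R=O(\kappa^8)$ such that each key is sealed with probability at least $1/2$. Each box of a sealed key can be sampled in polynomial time from $M$ and its own vector $y$.

*Replacing the syndromes.* Given $M$, the vector $M\xi+2M\xi'\bmod4$ is computationally indistinguishable from uniform. Indeed, Assumption 4.1 lets us replace $2M\xi'$ by $2\eta$, with $\eta$ uniform on $\{0,1\}^\kappa$. Modulo four, $M\xi+2\eta$ has the same law as $(M\xi\bmod2)+2\eta$. A second use of the assumption makes this uniform. A hybrid argument extends the conclusion to polynomially many independent vectors with the same $M$.

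Let the *ideal experiment* be the one in which every box of every sealed key has an independent uniform $y$. Consider the following test, which receives $M$ and a list of challenge vectors.

1. Draw the rates, the coins, and the firings of the keys and flag triples.
2. Generate each box of a sealed key from $y=ze_1+(\text{a fresh challenge vector})$. Generate the other boxes as in the model, using their coins.
3. Run the estimator on the $N$ resulting samples, and accept with probability $T/(Da)$.

The test runs in polynomial time. Up to negligible sampling error, it reproduces the real or the ideal experiment according to the type of the challenges. So $\mathbb ET/(Da)$ differs negligibly between the two experiments.

*The ideal experiment.* Except with probability $NBe^{-\Omega(t)}$, every flag has at least $t/4$ sealed keys in every sample. Fix $M$ and coins for which this holds. The firings of sealed keys now affect only the flags.

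Let $Z_f=1$ if one of the first $t/4$ sealed keys of $f$ fires, or if a flag triple containing $f$ fires. A sample is a function of $Z$ and of randomness that is independent of $Z$ and the rates. It therefore suffices to consider estimators that see $N$ independent copies of $Z$.

Fix a triple $A$ and the rates of all other triples. Let $P_0$ and $P_a$ be the laws of $Z$ when $\lambda_A=0$ and $\lambda_A=a$. Let $P'$ be the law obtained from $P_0$ by forcing the flags in $A$ to $1$. Then
$$P_a=P_0+(1-e^{-a})(P'-P_0).$$
The chosen sealed keys set all three flags of $A$ with probability $(1-e^{-1/4})^3>1/100$, independently of everything else. Hence $P'\le100P_0$ pointwise, and $\chi^2(P_a\|P_0)\le100a^2=1/(4N)$. By Pinsker's inequality, the two laws of $N$ copies are at total variation distance less than $1/2$.

For every real $x$ we have $\min\{a,|x|\}+\min\{a,|x-a|\}\ge a$. The term of $T$ indexed by $A$ therefore has expectation at least $a/4$. Summing over $A$ proves the lemma. $\square$

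*Proof of Theorem 4.2.* Since $T\le Da$, matrices that are not good contribute $o(Da)$ to $\mathbb ET$. By Lemma 4.4, for all large $\kappa$ some good $M$ and some choice of rates give $\mathbb ET\ge Da/5$. For that CDN, Lemma 4.3 gives $\mathbb E\,\ell=\Omega(Da)=\Omega(d/\sqrt N)$. $\square$

## 5 Discussion

In the setting studied here, treewidth does not limit the accuracy of efficient learning for pairwise CDNs. The optimal rate is attainable in polynomial time on every graph, including for binned versions of the models in [10]. With functions of three variables, and assuming LPN, there are graphs on which no efficient estimator improves on the plug-in bound by more than a constant factor. The hard distributions are simple: each is a union of independently firing sets of size at most three.

Three questions remain open. First, Algorithm 1 is a theoretical procedure. Its running time and its threshold on $N$ are large polynomials, and we do not know whether the optimal rate can be reached efficiently when $N$ is close to $d$. Second, its output may have negative masses, whose total is at most its error in norm. We do not know whether a true CDN can be returned efficiently at the same rate. Third, Theorem 4.2 concerns estimators that return a product of positive local functions on the given graph, as likelihood and composite likelihood fits do. Some restriction on the output is necessary, since the sample itself is an implicit description of an optimal estimate. We have not proved the bound for estimators that return an arbitrary sampling circuit.
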